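# Tracking a Drifting Complete Dictionary: The Speed Limit and the Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies noiseless online complete dictionary learning when the $n\times n$ dictionary moves by a relative amount $\Delta$ between consecutive samples. Existing recovery guarantees assume that it does not move. For codes of any fixed density $\theta<1$, we show that tracking with vanishing error is possible if and only if $n\Delta\to0$. In that regime, when the nonzero coefficients have finite differential entropy, the minimax root-mean-square error is

$$
(1+o(1))\,\frac{2\mathrm e}{3\pi}\cdot\frac{n\Delta}{1-\theta}.
$$

The constant is attained, to any fixed precision, with $O(n^2)$ memory and $O(n^2)$ amortized operations per sample. The algorithm does not know $\Delta$, and the dictionary may be arbitrarily ill-conditioned. A simpler alternating minimization attains the optimal order. For a static dictionary it converges linearly, with no error floor, from a neighborhood of constant radius.

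## 1 Introduction

Dictionary learning looks for a basis in which given signals are sparse. Online methods update this basis as the signals arrive. They avoid storing the data, and they can follow a source that changes over time. The recovery theory has addressed only the first of these benefits.

Liang, Zhang, Fattahi and Zhang [11] gave an online method for complete dictionaries that handles linear sparsity and accepts one sample at a time. It combines a sliding window, hard thresholding and rank-one updates of a preconditioner. Although a sliding window is a natural device for tracking, their guarantee concerns a fixed dictionary. It also requires more than $\hat\kappa^{12}n^3$ samples from that dictionary to build the preconditioner, where $\hat\kappa$ is the condition number.

We ask how fast a dictionary can move while an online method still follows it, and how accurately it can be followed. The model is

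$$
y_t=A_tx_t,\qquad \|A_{t+1}^{-1}A_t-I\|_2\le\Delta. \tag{1}
$$

The codes $x_t\in\mathbb R^n$ are random and sparse. The invertible matrices $A_t$ form an unknown deterministic trajectory, whose *speed* is $\Delta$. The condition number of $A_t$ may grow exponentially with $t$.

Before seeing $y_t$, the learner outputs an estimate $W^{(t)}$ of $A_t^{-1}$, with rows $w_i^{(t)\top}$. Its error for atom $i$ is

$$
\operatorname{err}_i(t)=\sin\angle\big(A_t^\top w_i^{(t)},\,e_i\big). \tag{2}
$$

The square of (2) is the fraction of the variance of $w_i^{(t)\top}y_t$ that comes from the wrong atoms. For an orthogonal dictionary, (2) is the sine of the angle between the estimated and true atoms.

### 1.1 Summary of results

**The speed limit.** Alternating minimization tracks every trajectory with $n\Delta\le c$ for exponentially many samples, with error $O(n\Delta)$ (Theorem 1). Every algorithm has error at least of order $\min(1,n\Delta)$, and loses the dictionary entirely when $n\Delta\to\infty$ (Theorem 2).

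**The exact error.** Our main result, Theorem 3, determines the minimax constant $2\mathrm e/(3\pi)\approx0.577$ and gives an explicit algorithm that attains it.

The following calculation guides the proof. Each zero coefficient $x_{ti}=0$ gives one exact linear equation for row $i$ of $A_t^{-1}$. It takes about $n/(1-\theta)$ samples to collect $n$ equations, and the row moves in the meantime. Take this as the unit of time. If the row follows a stationary Gaussian process with spectral density $S$, the entropy of the observations suggests the mean-square prediction error

$$
\min_{\sigma>0}\ \frac{\sigma}{\mathrm e}\exp\left(\int\log\Big(1+\frac{S(\omega)}{\sigma}\Big)\frac{d\omega}{2\pi}\right).
$$

Here the unresolved motion acts as noise of level $\sigma$, although the data are noiseless. Maximizing under the speed constraint $\int\omega^2S(\omega)\,d\omega/2\pi\le1$ gives

$$
S(\omega)=(\omega^{-2}-\omega_*^{-2})_+,\qquad \omega_*=\frac{3\pi}{2},\qquad\text{with value}\quad R_*=\Big(\frac{\mathrm e}{\omega_*}\Big)^2. \tag{3}
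$$

We use this spectrum both to construct the hardest trajectories and to design the estimator. Its bandwidth does not depend on $\Delta$, so the estimator needs no tuning to the speed.

### 1.2 Related work

**Static dictionaries.** Polynomial-time recovery of complete dictionaries was proved in [18] for very sparse codes and in [19] for linear sparsity. Statistical and computational limits for the related problem of independent component analysis appear in [3]. Local convergence of alternating minimization is studied in [1, 11]. We alternate in the inverse dictionary, as in transform learning [16].

**Online dictionary learning.** The methods of [12, 23] have stationarity guarantees. Those of [2, 11, 15] recover a fixed dictionary from a warm start. Forgetting factors are used in [17]. We know of no earlier recovery guarantee or minimax bound for a continuously drifting dictionary.

**Tracking.** Adaptive filters have a classical tracking theory [7, 22]. There are also dynamic regret bounds for convex problems [9, 10] and guarantees for robust subspace tracking [13]. In our problem the dimension grows, the learner must discover which equations hold, and the optimum is taken over all algorithms. Independence of the condition number comes from equivariance, an idea from source separation [5].

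**Proof techniques.** Exact minimax constants obtained from a least favorable Gaussian spectrum go back to Pinsker [14] and to robust prediction [6]. Our log-determinant limit is a deterministic equivalent of the kind studied in [8, 21]. We prove the version we need by interpolation with adaptively chosen weights, following the idea of [4]. We also use the loss identity for online ridge regression [24].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $M_i$ for row $i$ of a matrix $M$. The operator $\mathrm{HT}_\zeta$ sets entries of magnitude below $\zeta$ to zero. The error (2) of a zero row is defined to be $1$. Constants $c,C$ depend only on the law of the codes. Costs are counted in real arithmetic. We often use the following consequence of (1):

$$
\|A_s^{-1}A_t-I\|\le2|s-t|\Delta\qquad\text{when }|s-t|\Delta\le1/2. \tag{4}
$$

## 2 Our Method

We use the code model of [11], with any fixed density below one.

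**Assumption 1 (Model for the codes).** The entries are $x_{ti}=b_{ti}v_{ti}$, with all factors independent. The $b_{ti}$ are Bernoulli with parameter $\theta\in(0,1)$. The $v_{ti}$ are copies of a centered sub-Gaussian variable $v$ with $|v|\ge\Gamma>0$. This law is known, does not depend on $n$, and is scaled so that $\mathbb Ex_{ti}^2=1$.

### 2.1 Tracking by Alternating Minimization

The first algorithm performs one round of alternating minimization of $\sum_t\|Wy_t-\hat x_t\|^2+(\Gamma/2)^2\|\hat x_t\|_0$ on each block of samples.

> **Algorithm 1: Online alternating minimization**
>
> **Input:** $W=W^{(0)}$ and a block length $p$. For each block:
>
> 1. Output $W^{(t)}=W$. When $y_t$ arrives, set $\hat x_t=\mathrm{HT}_{\Gamma/2}(Wy_t)$ and add $\hat x_ty_t^\top$ and $y_ty_t^\top$ to running sums.
> 2. At the end of the block, set $W=(\sum\hat x_ty_t^\top)(\sum y_ty_t^\top)^{-1}$.
> 3. Multiply each row by a positive factor so that $p^{-1}\sum(w_i^\top y_t)^2=1$. Clear the sums.

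**Theorem 1.** *Under Assumption 1 there are constants $c,C,C_0$ with the following property. Let $p=C_0n$, and suppose that $n\Delta\le c$ and*

$$
\varepsilon_0:=\max_i\|A_0^\top w_i^{(0)}-e_i\|\le c.
$$

*For large $n$, with probability at least $1-\mathrm e^{-cn}$, Algorithm 1 satisfies*

$$
\max_i\operatorname{err}_i(t)\le C\big(\varepsilon_0\mathrm e^{-ct/n}+n\Delta\big)\qquad\text{for all }t\le\mathrm e^{cn}.
$$

*Suppose also that $n\Delta\le1/\log n$, and fix $\beta>1$. With probability $1-n^{-\omega(1)}$, for every $Cn\log n\le t\le n^\beta$ there is a diagonal matrix $\Lambda_t$ with entries in $[1/2,2]$ such that*

$$
\|W^{(t)}A_t-\Lambda_t\|\le C\big(\mathrm e^{-ct/n}+n\Delta\big).
$$

By the second bound, $(W^{(t)})^{-1}$ recovers the atoms themselves, up to scale.

**The static case.** For $\Delta=0$, Theorem 1 gives accuracy $\varepsilon$ in (2) after $O(n\log(1/\varepsilon))$ samples, from a constant radius. The online theorem of [11] needs a Frobenius radius of order $1/(\hat\kappa\sqrt n)$, and its error after $T$ samples is of order $n\hat\kappa^6/\sqrt T$. In whitened coordinates, our update replaces their polar factor by row normalization. The whitening error then affects the rate of convergence but no longer shifts the limit.

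### 2.2 The Speed Limit

**Theorem 2.** *Let $1\le m<t$ be integers. There is a random trajectory of orthogonal dictionaries, with speed at most $\Delta$ and $A_0=I$, on which every algorithm satisfies*

$$
\frac1n\sum_{i=1}^n\mathbb E\operatorname{err}_i(t)^2\ \ge\ \Big(1-\frac{2m+3}{n}\Big)\sin^2\big(\min\{m\Delta,\pi/2\}\big).
$$

*This holds even if the algorithm is given the codes.*

Taking $m=\lfloor n/4\rfloor$ shows that Theorem 1 has the optimal order. Taking $m=\lceil\pi/(2\Delta)\rceil$ shows that the average squared error tends to $1$ when $n\Delta\to\infty$.

### 2.3 Minimax Optimal Tracking

The second algorithm fits a band-limited curve to each row and extrapolates it. Fix a large integer $\ell$, and set

$$
d=n-1,\qquad \alpha=1-\theta,\qquad \tau=\lceil n/\alpha\rceil,\qquad L=\ell^4,\qquad \lambda=1/L.
$$

Let $(\varphi_k)_{k\in\mathbb Z}$ be the real orthonormal Fourier basis on $[0,L]$, where $\varphi_k$ has frequency $\omega_k=2\pi|k|/L$. With $S$ from (3), put $S_k=S(\omega_k)$ for $k\ne0$, and $S_0=L^2$. Define

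$$
\psi(u)=\big(\sqrt{S_k}\,\varphi_k(u)\big)_{k:S_k>0}\in\mathbb R^r,\qquad u_t=\frac{t-1/2}{\tau},\qquad\psi_t=\psi(u_t).
$$

The dimension $r$ depends only on $\ell$.

> **Algorithm 2: Band-limited refinement**
>
> **Input:** $W^{(0)}$ and integers $\ell,\mu$.
>
> 1. Run Algorithm 1. After each window of $\mu n$ samples, set $P=\big(\frac1{\mu n}\sum y_sy_s^\top\big)^{-1/2}$, summing over that window.
> 2. After the first window, divide time into epochs of $\ell^2\tau$ samples. At the start of an epoch, restart the clock and freeze $P$ and the current rows $\bar w_i$ of Algorithm 1.
> 3. At time $t>\ell\tau$ of the epoch, output $w_i^{(t)}=\bar w_i+P\hat G\psi_t$, where
> $$\hat G=\arg\min_{G\in\mathbb R^{n\times r}}\ \|G\|_F^2+\frac1{\lambda d}\sum_{1\le s<t:\ \hat x_{si}=0}\big((\bar w_i+PG\psi_s)^\top y_s\big)^2.$$
> 4. At all other times, copy the output of Algorithm 1.

For an algorithm that is given $A_0$, define its *risk* over a horizon $T$ as

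$$
\sup_{(A_t)\text{ satisfying (1)}}\ \max_i\ \Big(\frac1T\sum_{t=1}^T\mathbb E\operatorname{err}_i(t)^2\Big)^{1/2}.
$$

**Theorem 3.** *Suppose that Assumption 1 holds. Let $n\to\infty$ with $n\Delta\to0$, $T/n\to\infty$ and $\log(T/\Delta)=o(n)$.*

*(a) For every $a>0$ there are $\ell,\mu$, depending only on $a$ and the law of the codes, such that for large $n$ Algorithm 2 with $W^{(0)}=A_0^{-1}$ has risk at most*

$$
\Big(\frac{2\mathrm e}{3\pi}+a\Big)\frac{n\Delta}{1-\theta}.
$$

*The same bound is achieved with $O(n^2)$ memory and $O(n^2)$ amortized operations per sample. The implied constants depend on $a$.*

*(b) If $v$ has a density with finite differential entropy, then every algorithm has risk at least*

$$
\Big(\frac{2\mathrm e}{3\pi}-o(1)\Big)\frac{n\Delta}{1-\theta}.
$$

Part (b) allows unlimited memory and computation, and knowledge of $\Delta$. Its entropy condition excludes discrete coefficient values, which would supply further exact equations.

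### 2.4 Initialization

Exact knowledge of $A_0$ is not essential. By Theorem 1, a start of small constant accuracy reaches error $O(n\Delta)$ after $O(n\log(1/(n\Delta)))$ samples, and the proof of Theorem 3(a) applies from then on. We do not address finding a moving dictionary from a cold start.

## 3 Proofs

### 3.1 Proof of Theorem 1

Let $\gamma$ be a small constant. Until it is fixed, $C$ does not depend on $\gamma$. Choose $C_0$ so that the deviation in Fact 1 (Appendix A), for $N=p$, $s=n$ and dimensions at most $n$, is at most $\gamma^2$. Choose $c\le\gamma$ so that $\delta:=2p\Delta\le\gamma^2$.

Consider one block, and let $A$ be the dictionary just before it begins. By (4),

$$
z_t:=A^{-1}y_t=(I+D_t)x_t,\qquad\|D_t\|\le\delta.
$$

Write $Q=WA=\Lambda+E$, where $\Lambda$ is diagonal and $E$ has zero diagonal. Our induction hypothesis is

$$
\|\Lambda-I\|\le3\gamma,\qquad\max_i\|E_i\|\le\gamma. \tag{5}
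$$

It holds for the first block. Condition on all earlier blocks.

**The thresholding step.** We have $Wy_t=\Lambda x_t+\eta_t$, where $\eta_t=(E+QD_t)x_t$. The entry $\eta_{ti}$ has sub-Gaussian norm at most $C(\|E_i\|+\delta)$. Thresholding classifies entry $i$ correctly whenever $|\eta_{ti}|<\Gamma/4$. Hence

$$
\mathbb P\big(\mathbf 1\{\hat x_{ti}\ne0\}\ne b_{ti}\big)\le2\exp\big(-c/(\|E_i\|+\delta)^2\big). \tag{6}
$$

A wrongly kept entry equals $\eta_{ti}$, and a wrongly removed entry has magnitude below $\Gamma/2$. Thus

$$
\hat x_t=\Lambda x_t+\operatorname{diag}(b_t)\eta_t+\rho_t,\qquad|\rho_{ti}|\le2|\eta_{ti}|\,\mathbf 1\{|\eta_{ti}|\ge\Gamma/4\}.
$$

**The least-squares step.** Let $Q^+$ be the value of $WA$ after Step 2, and put $s_t=(\operatorname{diag}(b_t)Q-\Lambda)D_tx_t$. Then

$$
Q^+-\Lambda=\Big(\sum_t\big(\operatorname{diag}(b_t)Ex_t+s_t+\rho_t\big)z_t^\top\Big)\Big(\sum_tz_tz_t^\top\Big)^{-1}. \tag{7}
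$$

Since $E$ has zero diagonal, $\mathbb E[\operatorname{diag}(b_t)Ex_tx_t^\top]=\theta E$. Also,

$$
\mathbb E\rho_{ti}^2\le C\,\mathbb E\eta_{ti}^4\le C\gamma^2(\|E_i\|+\delta)^2.
$$

By Fact 1, with probability $1-O(n\mathrm e^{-n})$ the following hold for all $i$:

$$
\Big\|\frac1p\sum z_tz_t^\top-I\Big\|\le\gamma,\qquad
\Big\|\frac1p\sum b_{ti}(E_ix_t)z_t^\top-\theta E_i\Big\|\le\gamma\|E_i\|,
$$

$$
\frac1p\sum s_{ti}^2\le C\delta^2,\qquad
\frac1p\sum\rho_{ti}^2\le C\gamma^2(\|E_i\|+\delta)^2.
$$

The matrix with columns $z_t$ has smallest singular value at least $\sqrt{p/2}$. Substituting in (7) gives

$$
\|(Q^+-\Lambda-\theta E)_i\|\le C\gamma\|E_i\|+C\delta. \tag{8}
$$

Step 3 multiplies each row by $1+O(\gamma)$ and leaves it with norm in $[1-\gamma,1+\gamma]$. Passing to the reference dictionary of the next block multiplies on the right by $I+O(\delta)$. For small $\gamma$, the new off-diagonal part therefore satisfies

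$$
\|E_i'\|\le\frac{1+\theta}{2}\|E_i\|+C\delta\le\gamma. \tag{9}
$$

The new diagonal entries lie within $3\gamma$ of $1$, which restores (5). Within a block, $\operatorname{err}_i(t)\le C(\|E_i\|+\delta)$. Iterating (9) and taking a union bound proves the first claim.

**The spectral norm.** Suppose that $n\Delta\le1/\log n$. After $O(\log\log n)$ blocks, the probability in (6) is $n^{-\omega(1)}$. We may therefore assume that every subsequent $\rho_t$ vanishes up to time $n^\beta$.

Conditioning on $b_t$ shows that the vectors $\operatorname{diag}(b_t)Ex_t$ and $s_t$ have sub-Gaussian norms at most $C\|E\|$ and $C\delta(1+\|E\|)$. Applying Fact 1 to the whole of (7) gives (8) for the spectral norm. Hence $\|E'\|\le\frac{1+\theta}2\|E\|+C\delta$. Since (5) gives $\|E\|\le\sqrt n$, the second claim follows after $O(\log n)$ further blocks, on decreasing $c$. $\square$

### 3.2 Proof of Theorem 2

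We may assume that $2m+3<n$. We treat even $n$. For odd $n$, keep the last atom fixed and use the other $n-1$ coordinates.

Let $J$ be a Haar-random orthogonal conjugate of a fixed skew-symmetric orthogonal matrix, so that $J^2=-I$. Put $\vartheta=\min\{m\Delta,\pi/2\}$. Keep the dictionary equal to $I$ until time $t-m$, set

$$
A_{t-m+j}=\cos(j\vartheta/m)\,I+\sin(j\vartheta/m)\,J\qquad(0\le j\le m),
$$

and keep it constant afterwards. These matrices are orthogonal, and the speed is at most $\Delta$.

Reveal the codes and the vectors $Jx_s$ for $t-m<s<t$. They determine all the observations. The span $V$ of these $x_s$ and $Jx_s$ is $J$-invariant, and $J$ is known on $V$. Its orthogonal complement has dimension $n'\ge n-2m$. The conditional law of $J$ is invariant under conjugation by the orthogonal group of $V^\perp$.

Let $e_i'$ be the projection of $e_i$ onto $V^\perp$. The invariance shows that

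$$
A_te_i=k_i+\sin\vartheta\,\|e_i'\|\,o_i,
$$

where $k_i$ is known and $o_i$ is uniform on the unit sphere of $V^\perp\cap(e_i')^\perp$. Moreover, $k_i\perp o_i$. For every unit vector $w$ determined by the revealed information,

$$
1-\mathbb E\langle w,A_te_i\rangle^2\ge\sin^2\vartheta\,\|e_i'\|^2\Big(1-\frac1{n'-1}\Big).
$$

The left side is the conditional mean of $\operatorname{err}_i(t)^2$. Since $\sum_i\|e_i'\|^2=n'$, the right sides sum to at least $(n'-2)\sin^2\vartheta$. $\square$

### 3.3 Proof of Theorem 3(a)

From now on, $o(1)$ refers to $n\to\infty$ with $\ell,\mu$ fixed. The symbol $o_\ell(1)$ denotes a quantity independent of $n$ and $\mu$ that vanishes as $\ell\to\infty$. Constants $C_\ell$ may depend on $\ell$ but not on $\mu$. For every $u$,

$$
\|\psi(u)\|^2=\frac1L\sum_kS_k\le2L,\qquad
\|\psi'(u)\|^2=\frac1L\sum_k\omega_k^2S_k=1+o_\ell(1). \tag{10}
$$

The second expression is a Riemann sum for $\int(1-\omega^2/\omega_*^2)_+\,d\omega/2\pi=2\omega_*/(3\pi)=1$.

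Both parts of the theorem rest on a regression problem. Let $\xi_t\in\mathbb R^d$ have independent entries distributed as in Assumption 1. Let $\beta_t$ be independent Bernoulli variables with parameter $\alpha$. Set

$$
\phi_t=\beta_t\,\psi_t\otimes\xi_t/\sqrt d,\qquad N=L\tau.
$$

The next two lemmas are proved in Appendix B.

**Lemma 1 (Log-determinant).** *As $n\to\infty$,*

$$
\frac1d\log\det\Big(I+\frac1\lambda\sum_{t\le N}\phi_t\phi_t^\top\Big)\to F_\ell
$$

*in probability, where $F_\ell/L+\log\lambda=\log R_*+o_\ell(1)$.*

**Lemma 2 (Prediction of a Lipschitz path).** *Let $f:[0,\ell^2]\to\mathbb R^d$ be deterministic and $1$-Lipschitz, with $\|f(0)\|\le\ell^2$. Write $f_t=f(u_t)$. Let $\hat f_t=\hat G_t\psi_t$, where $\hat G_t$ minimizes*

$$
\|G\|_F^2+\frac1{\lambda d}\sum_{s<t}\beta_s\langle\xi_s,G\psi_s-f_s\rangle^2.
$$

*Then, uniformly in $f$,*

$$
\frac1{\ell^2\tau}\sum_{\ell\tau<t\le\ell^2\tau}\mathbb E\|\hat f_t-f_t\|^2\le R_*+o_\ell(1)+o(1).
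$$

Put $\varepsilon=\tau\Delta$ and $\varsigma=\mu^{-1/2}$. Errors are at most $1$, so we may discard events of probability $O(\mathrm e^{-cn})=o(\varepsilon^2)$. By Theorem 1, Algorithm 1 has error at most $C\varepsilon$ throughout. The times covered by Step 4 thus contribute $(C/\ell+o(1))\varepsilon^2$ to the squared risk. Since $T/n\to\infty$, it remains to bound the error over one full epoch.

**Reduction to regression.** Fix a row $i$ and an epoch, restart the clock, and condition on the past. Rescaling $\bar w=\bar w_i$ only rescales the output of Step 3. We may therefore assume that $A_0^\top\bar w=e_i+O(\varepsilon)$.

By Fact 1 and (4), $P^{-2}=A_0(I+O(\varsigma))A_0^\top$ for large $n$. Hence there is an orthogonal matrix $U$, determined by the past, such that $B_t:=PA_t$ satisfies

$$
\|B_t-U\|\le C\varsigma
$$

throughout the epoch. Define

$$
q_t=B_t^{-\top}e_i,\qquad\bar q=P^{-1}\bar w,\qquad
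c_t=\frac{\langle\bar q,Ue_i\rangle}{\langle q_t,Ue_i\rangle},\qquad g_t=c_tq_t-\bar q.
$$

Then $g_t\perp Ue_i$ and $\bar q=q_0+O(\varepsilon)$. Also,

$$
q_{t+1}-q_t=B_t^{-\top}(A_{t+1}^{-1}A_t-I)^\top e_i.
$$

The map $q\mapsto q/\langle q,Ue_i\rangle$ is $(1+C\varsigma)$-Lipschitz within distance $O(\varsigma)$ of $Ue_i$. Consequently,

$$
c_t=1+o(1),\qquad\|g_0\|\le C\varepsilon,\qquad\|g_{t+1}-g_t\|\le(1+C\varsigma)\Delta. \tag{11}
$$

For every $G$ we have the identity

$$
A_t^\top(\bar w+PG\psi_t)=c_te_i+B_t^\top(G\psi_t-g_t).
$$

It implies

$$
\operatorname{err}_i(t)\le(1+C\varsigma)\|\hat G\psi_t-g_t\|. \tag{12}
$$

It also shows that the residuals in Step 3 are

$$
r_s(G):=d^{-1/2}(\bar w+PG\psi_s)^\top y_s=d^{-1/2}\big(c_sx_{si}+\langle G\psi_s-g_s,B_sx_s\rangle\big).
$$

Let $\beta_s=\mathbf 1\{x_{si}=0\}$ and $\hat\beta_s=\mathbf 1\{\hat x_{si}=0\}$. At time $t$, let $G^\circ$ solve Step 3 with $\beta_s$ in place of $\hat\beta_s$. Let $G^{\circ\circ}$ solve it when, in addition, each $B_s$ is replaced by $U$.

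The problem defining $G^{\circ\circ}$ is that of Lemma 2 in the hyperplane $(Ue_i)^\perp$. Here $\xi_s$ is $x_s$ with entry $i$ removed. By (11), for large $\ell$ the lemma applies to the linear interpolation of $g_t/((1+C\varsigma)\varepsilon)$. Therefore

$$
\frac1{\ell^2\tau}\sum_{\ell\tau<t\le\ell^2\tau}\mathbb E\|G^{\circ\circ}\psi_t-g_t\|^2\le(1+C\varsigma)^2\varepsilon^2\big(R_*+o_\ell(1)+o(1)\big). \tag{13}
$$

**Error of the preconditioner.** A ridge solution has the form $(\lambda I+\Phi\Phi^\top)^{-1}\Phi o$, with feature matrix $\Phi$ and response vector $o$. By Fact 1, with probability $1-O(\mathrm e^{-n})$, the features and responses for $G^{\circ\circ}$ have norms at most $C_\ell$ and $C_\ell\varepsilon$. Those for $G^\circ$ differ from them by at most $C_\ell\varsigma$ and $C_\ell\varsigma\varepsilon$. These bounds for the whole epoch also hold for each initial segment. Hence, at every $t$,

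$$
\|G^\circ-G^{\circ\circ}\|_F\le C_\ell\varsigma\varepsilon. \tag{14}
$$

**Errors in the support.** Fact 1 also bounds by $C_\ell$ the norm of the matrix with columns $\nabla r_s$. Evaluate the gradient of the actual objective at $G^\circ$. Strong convexity then gives

$$
\|\hat G-G^\circ\|_F^2\le C_\ell\sum_{s<t}\mathbf 1\{\hat\beta_s\ne\beta_s\}\,r_s(G^\circ)^2.
$$

Omitting sample $s$ from the fit defining $G^\circ$ cannot decrease $|r_s|$. The resulting fit is independent of $x_s$. Its squared norm is at most the objective at zero, so its fourth moment is bounded. Thus $\mathbb E\,r_s(G^\circ)^4\le C_\ell d^{-2}$.

By (6) and Cauchy–Schwarz, outside the discarded events,

$$
\mathbb E\|\hat G-G^\circ\|_F^2\le C_\ell\,\mathrm e^{-c/\varepsilon^2}=o(\varepsilon^2). \tag{15}
$$

Combining (12)–(15) bounds the risk by $\varepsilon\big(\sqrt{R_*}+o_\ell(1)+C_\ell\varsigma+o(1)\big)$. Choosing first $\ell$ and then $\mu$ large proves the risk bound.

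**Cost.** Recompute the output only every $\lceil n/\ell\rceil$ samples, with a uniformly random phase. Averaging over the phase preserves the mean squared error at the recomputation times. By (4), holding the output between these times adds $O(\varepsilon/\ell)$ to the risk.

Each ridge problem has condition number at most $C_\ell$, and its solution has root-mean-square norm at most $C_\ell\varepsilon$. A number of gradient steps depending only on $\ell$ therefore computes $\hat G\psi_t$ to root-mean-square accuracy $\varepsilon/\ell$. One step for all rows costs $O(n^3)$. Storing an epoch takes $O(n^2)$ memory. This gives the stated costs. $\square$

### 3.4 Proof of Theorem 3(b)

We move one row of the inverse dictionary along independent Gaussian loops.

**The prior.** Fix an integer $m_0$, depending only on the law of the codes. For $1\le j<m_0L$, let

$$
\vartheta_j(u)=\cos\big(\tfrac\pi2(m_0u-j)\big)\,\mathbf 1\{|m_0u-j|\le1\}.
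$$

The function $D(u)=\sum_j\vartheta_j(u)^2$ equals $1$ on $[1/m_0,L-1/m_0]$. Within distance $u\le1/m_0$ of an endpoint it equals $\sin^2(\pi m_0u/2)$. Define

$$
\Psi(u)=\big(\psi(u)-\psi(0),\ 2\sqrt\lambda\,(\vartheta_j(u))_j\big),\qquad f(u)=d^{-1/2}Z\Psi(u),
$$

where $Z$ has $d$ rows and independent standard Gaussian entries. Then $f(0)=f(L)=0$. The small bumps will play the role of the regularizer $\lambda$.

Call a loop *good* if $\|Z\|\le(1+1/\ell)\sqrt d$. This has probability $1-o(1)$. By (10), a good loop is $s_\ell$-Lipschitz with $s_\ell=1+o_\ell(1)$, and it stays in a ball of radius $C_\ell$. Put $\varepsilon=\tau\Delta/s_\ell$ and $f_t=f(u_t)$, and set

$$
A_t=I+\varepsilon e_1(0,f_t^\top),\qquad1\le t\le N.
$$

Concatenate independent loops, replacing each bad loop by zero. The resulting trajectory starts at $A_0=I$ and satisfies (1). Since $T/N\to\infty$, it suffices to bound the average error over one loop. We condition on all earlier loops and samples, and on the algorithm's randomness.

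Write the first output row as $(w_1,w')$. Let $\hat f_t$ be the projection of $-w'/(\varepsilon w_1)$ onto the ball above, or zero if $w_1=0$. On a good loop,

$$
\operatorname{err}_1(t)^2\ge(1-o(1))\,\varepsilon^2\|\hat f_t-f_t\|^2.
$$

If bad loops are not replaced, they contribute only $o(1)$ to $\mathbb E\|\hat f_t-f_t\|^2$. It therefore suffices to prove, for the unmodified Gaussian loop, that

$$
\frac1N\sum_{t\le N}\mathbb E\|\hat f_t-f_t\|^2\ge R_*-o_\ell(1)-o(1). \tag{16}
$$

**An entropy bound.** Write $x_t=(x_{t1},\xi_t)$, $\beta_t=\mathbf 1\{x_{t1}=0\}$ and $O_t=\langle f_t,\xi_t\rangle$. The observation is

$$
y_t=(x_{t1}+\varepsilon O_t,\ \xi_t).
$$

Condition on all $\xi_t$ and $\beta_t$, and let $\mathcal Z=\{t:\beta_t=1\}$. With probability $1-o(1)$ we have $|\mathcal Z|=(1+o(1))Ld$ and $\max_t\|\xi_t\|^2\le2d$.

The vector $O_{\mathcal Z}$ is Gaussian; call its covariance $\Sigma$. Let $Y'=(y_{t1})_{t\notin\mathcal Z}$. Let $\mathcal E$ be the conditional expectation of

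$$
\frac1{|\mathcal Z|}\sum_{t\in\mathcal Z}\big(O_t-\langle\hat f_t,\xi_t\rangle\big)^2.
$$

The estimate $\hat f_t$ is determined by $Y'$ and the earlier entries of $O_{\mathcal Z}$. Write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information. The chain rule, the Gaussian maximum-entropy bound and Jensen's inequality give

$$
\frac{|\mathcal Z|}{2}\log(2\pi\mathrm e\,\mathcal E)\ge\mathsf h(O_{\mathcal Z}\mid Y')\ge\frac12\log\det(2\pi\mathrm e\,\Sigma)-\mathsf I(f;Y').
$$

Each $O_t$ has variance at most $C_\ell$, and $\varepsilon\to0$. By Fact 4,

$$
\mathsf I(f;Y')\le\sum_{t\notin\mathcal Z}\big(\mathsf h(v+\varepsilon O_t)-\mathsf h(v)\big)=o(d).
$$

Therefore

$$
\log\mathcal E\ge|\mathcal Z|^{-1}\log\det\Sigma-o(1). \tag{17}
$$

**The determinant.** Write $\Sigma=\Sigma_0+\Sigma_1$, corresponding to the two parts of $\Psi$. Each bump covers at most $2\tau/m_0+1$ samples. Choose $m_0$ large enough that, with probability $1-o(1)$, the Gram matrix of the vectors $\xi_t/\sqrt d$ under every bump is at least $I/4$. This follows from Fact 1, applied to the $d$ rows of the matrix they form. Then

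$$
\Sigma_1\succeq\lambda\operatorname{diag}(D(u_t))_{t\in\mathcal Z}.
$$

Since $\log\sin$ is integrable, $\sum_t\log D(u_t)\ge-Cd$. Fact 2 gives

$$
\log\det\Sigma\ge|\mathcal Z|\log\lambda+\log\det(I+\Sigma_0/\lambda)-Cd.
$$

The vectors $\psi_t$ and $\psi_t-\psi(0)$ have the same projection onto $\psi(0)^\perp$. Hence the Gram matrix of $(\phi_t)_{t\in\mathcal Z}$ is at most $\Sigma_0+\Sigma_2$, where $\Sigma_2\succeq0$ has rank at most $d$ and trace at most $CL^2d$. By Fact 2 again,

$$
\log\det(I+\Sigma_0/\lambda)\ge\log\det\Big(I+\frac1\lambda\sum_{t\le N}\phi_t\phi_t^\top\Big)-d\log(1+CL^3).
$$

Lemma 1 and (17) now show that $\mathcal E\ge R_*-o_\ell(1)$ with probability $1-o(1)$.

Finally, remove the conditioning on the $\xi_t$ and $\beta_t$. The pair $(\xi_t,\beta_t)$ is independent of $(\hat f_t,f_t)$, so

$$
\mathbb E\big[|\mathcal Z|\,\mathcal E\big]=\alpha\sum_{t\le N}\mathbb E\|\hat f_t-f_t\|^2.
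$$

This proves (16). Letting $n\to\infty$ and then $\ell\to\infty$ completes the proof. $\square$

## 4 Conclusion

A complete dictionary can be tracked with vanishing error exactly when it moves by $o(1/n)$ per sample. For coefficients of finite differential entropy, the best possible error in that regime is asymptotic to $\frac{2\mathrm e}{3\pi}\,n\Delta/(1-\theta)$. Attaining it to any fixed precision takes memory and work per sample proportional to the size of the dictionary.

The results are asymptotic, and we have not tried to make the constants in Algorithm 2 practical. The exact error when $n\Delta$ is a positive constant remains open, as does the largest speed at which an efficient algorithm can succeed from a cold start.

## A Preliminary

**Fact 1 (Sums of outer products).** Let $(a_t,b_t)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $t\le N$, be independent pairs of vectors with sub-Gaussian norms at most $1$. Put $m=n_1+n_2+s$. With probability at least $1-2\mathrm e^{-s}$,

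$$
\Big\|\frac1N\sum_t\big(a_tb_t^\top-\mathbb E\,a_tb_t^\top\big)\Big\|\le C\Big(\sqrt{\frac mN}+\frac mN\Big).
$$

This is Bernstein's inequality combined with nets of the two unit spheres [20, Chapters 2 and 4].

**Fact 2 (Determinants).** If $X,Y\succeq0$ and $0\preceq D\preceq I$ is diagonal, then

$$
\det(I+X+Y)\le\det(I+X)\det(I+Y),\qquad\det(X+\lambda D)\ge\det D\,\det(X+\lambda I).
$$

The first inequality follows from $(I+X)^{-1}\preceq I$. The second follows by expanding in principal minors of $X$.

**Fact 3 (Quadratic updates).** Let a quadratic function have Hessian $2H\succ0$ and minimizer $\hat g$. Add the term $\|Bg-b\|^2/a$, and put $\eta=B\hat g-b$. By the Woodbury identity and the determinant lemma, the minimum increases by $\eta^\top(aI+BH^{-1}B^\top)^{-1}\eta$, and $\log\det H$ increases by $\log\det(I+BH^{-1}B^\top/a)$.

**Fact 4 (Continuity of entropy).** Suppose that $v$ has finite variance and finite differential entropy, and that $\zeta$ is an independent standard Gaussian. Then $\mathsf h(v+s\zeta)\to\mathsf h(v)$ as $s\to0$. Indeed, adding independent noise cannot decrease entropy. The reverse bound follows from convergence of second moments and weak lower semicontinuity of relative entropy with respect to a Gaussian.

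## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

We replace the samples, one at a time, by deterministic terms. Implied constants may depend on $\ell$. Let $\chi(x)=x-1-\log x\ge0$.

**Interpolation.** Fix $N'\le N$ and deterministic weights $\sigma_1,\dots,\sigma_{N'}$ in a fixed compact subset of $(0,\infty)$. Define

$$
H_t=I+\frac1\lambda\sum_{s<t}\phi_s\phi_s^\top+\frac\alpha d\sum_{t<s\le N'}\frac{\psi_s\psi_s^\top\otimes I_d}{\sigma_s},
$$

$$
M_t=(\psi_t\otimes I_d)^\top H_t^{-1}(\psi_t\otimes I_d),\qquad m_t=\frac1d\,\mathbb E\operatorname{tr}M_t.
$$

The matrix $M_t$ is independent of $(\xi_t,\beta_t)$, and $0\preceq M_t\preceq2LI$. We claim that

$$
\mathbb E\big(\xi_t^\top M_t\xi_t/d-m_t\big)^2=O(1/d). \tag{18}
$$

Given $M_t$, the variance of $\xi_t^\top M_t\xi_t/d$ is at most $C\|M_t\|_F^2/d^2=O(1/d)$. Resampling one earlier sample changes $M_t$ by a matrix of rank at most two and bounded norm. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{tr}M_t/d)=O(N/d^2)$. This proves (18).

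We now compare the two ways of adding the missing term $t$ to $H_t$. By Fact 3 and (18), adding $\phi_t\phi_t^\top/\lambda$ increases the expected log-determinant by

$$
\alpha\log(1+m_t/\lambda)+O(d^{-1/2}).
$$

Adding the deterministic term increases it by $\alpha m_t/\sigma_t+O(1/d)$. Moreover,

$$
\log(1+m/\lambda)-m/\sigma=\chi(\lambda/\sigma)-\chi\big((\lambda+m)/\sigma\big).
$$

The differences telescope, so

$$
\frac1d\,\mathbb E\log\det\Big(I+\frac1\lambda\sum_{t\le N'}\phi_t\phi_t^\top\Big)
=\mathcal F_{N'}(\sigma)-\frac\alpha d\sum_{t\le N'}\chi\Big(\frac{\lambda+m_t}{\sigma_t}\Big)+o(1), \tag{19}
$$

where

$$
\mathcal F_{N'}(\sigma)=\log\det\Big(I_r+\frac\alpha d\sum_{t\le N'}\frac{\psi_t\psi_t^\top}{\sigma_t}\Big)+\frac\alpha d\sum_{t\le N'}\chi(\lambda/\sigma_t).
$$

**The full period.** Take $N'=N$. By Cauchy–Binet, the determinant in $\mathcal F_N$ is a polynomial in the $1/\sigma_t$ with nonnegative coefficients. Hence $\mathcal F_N$ is convex in $(\log\sigma_t)_t$. It is also invariant under cyclic shifts, because a time shift acts orthogonally on $\psi$. Replacing all weights by their geometric mean therefore cannot increase it.

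For large $n$, discrete orthogonality gives $\tau^{-1}\sum_{t\le N}\psi_t\psi_t^\top=\operatorname{diag}(S_k)$. Since $\alpha\tau/d\to1$, a constant weight $\sigma$ gives $\mathcal F_N=F(\sigma)+o(1)$, where

$$
F(\sigma)=\sum_k\log(1+S_k/\sigma)+L\chi(\lambda/\sigma).
$$

The minimizer $\sigma_*$ of $F$ is the unique solution of

$$
\frac1L\sum_k\frac{S_k}{\sigma+S_k}+\frac\lambda\sigma=1. \tag{20}
$$

Each $m_t$ depends only on later weights. We can therefore choose $\sigma_t=\lambda+m_t\in[\lambda,\lambda+2L]$ recursively, from $t=N$ downwards. The subtracted sum in (19) then vanishes, so the left side is at least $F(\sigma_*)-o(1)$.

Now apply (19) with all weights equal to $\sigma_*$. Since $\chi\ge0$, the left side converges to $F_\ell:=F(\sigma_*)$, and the subtracted sum tends to zero. On bounded sets $\chi(x)\ge c(x-1)^2$, so for these constant weights

$$
\frac1d\sum_{t\le N}|\lambda+m_t-\sigma_*|=o(1). \tag{21}
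$$

Removing sample $t$ changes the log-determinant by at most $\log(1+\|\phi_t\|^2/\lambda)$. By Efron–Stein its variance is $O(d)$, which gives convergence in probability.

**The limit $\ell\to\infty$.** The left side of (20) is decreasing in $\sigma$ and converges pointwise to $\int\frac{S}{\sigma+S}\frac{d\omega}{2\pi}$. This limit is strictly decreasing and equals $1$ at $\sigma=\omega_*^{-2}$. Hence

$$
\sigma_*=\omega_*^{-2}+o_\ell(1). \tag{22}
$$

The term $k=0$ contributes $O(\log L)$ to $F_\ell$. The other terms form a Riemann sum of an integrable function that is monotone in $|\omega|$. Therefore

$$
\frac{F_\ell}{L}+\log\lambda\ \to\ \int_{-\omega_*}^{\omega_*}\log\frac{\omega_*^2}{\omega^2}\,\frac{d\omega}{2\pi}-1-2\log\omega_*=2-2\log\omega_*=\log R_*.\qquad\square
$$

### B.2 Proof of Lemma 2

Extend $f$ to an $L$-periodic function by returning linearly from $f(\ell^2)$ to $f(0)$. Then

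$$
\sup_u\|f(u)\|\le2\ell^2,\qquad\int_0^L\|f'\|^2\le\ell^2+2.
$$

For the analysis, continue the samples up to time $N$. Let $\mathcal L$ be the minimum of the ridge objective containing all $N$ samples.

**The loss identity.** Define $m_t^0$ as $m_t$, but without the deterministic terms in $H_t$. The bound (18) holds for it as well.

Every ridge minimizer used below has squared norm at most the value of its objective at zero. Its fourth moment is therefore bounded, uniformly in $f$ and $n$. Add the samples one at a time and apply Fact 3, (18) and Cauchy–Schwarz. This gives

$$
\mathbb E\mathcal L=\frac\alpha d\sum_{t\le N}\frac{\mathbb E\|\hat f_t-f_t\|^2}{\lambda+m_t^0}+o(1). \tag{23}
$$

We bound the left side and the denominators in turn.

**The total loss.** Use the interpolation of Appendix B.1 with constant weights $\sigma_*$. The deterministic replacement for sample $s$ is now the term $\frac{\alpha}{d\sigma_*}\|G\psi_s-f_s\|^2$.

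The objective with random terms before $t$ and deterministic terms after $t$ has Hessian $2H_t$. Let $\eta_t$ be the value of $G\psi_t-f_t$ at its minimizer. By Fact 3 and (18), adding the random term or the deterministic term at $t$ increases the expected minimum by, respectively,

$$
\frac{\alpha\,\mathbb E\|\eta_t\|^2}{d(\lambda+m_t)}+O(d^{-3/2})
\qquad\text{or}\qquad
\frac{\alpha\,\mathbb E\|\eta_t\|^2}{d\sigma_*}+O(d^{-2}).
$$

By (21), the differences sum to $o(1)$. Let $c_k=\int_0^Lf\varphi_k$. Replacing the remaining sum by an integral and minimizing in each Fourier mode gives

$$
\mathbb E\mathcal L=\min_G\Big\{\|G\|_F^2+\frac1{\sigma_*}\int_0^L\|G\psi-f\|^2\Big\}+o(1)=\sum_k\frac{\|c_k\|^2}{\sigma_*+S_k}+o(1).
$$

The term $k=0$ is at most $4$. For $k\ne0$ we have $\sigma_*+S_k\ge\min(1,\sigma_*\omega_*^2)\,\omega_k^{-2}$. By (22) and Parseval's identity,

$$
\mathbb E\mathcal L\le(1+o_\ell(1))\,\ell^2+o(1). \tag{24}
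$$

**The denominators.** The sequence $m_t^0$ is nonincreasing. Indeed, deleting the first sample can only increase $m_{t+1}^0$, and by shift invariance the result is $m_t^0$.

By Fact 3 and (18), the left side of (19) equals $\frac\alpha d\sum_{s\le N'}\log(1+m_s^0/\lambda)+o(1)$. Apply (19) with $N'=\ell\tau$ and constant weights $\omega_*^{-2}$. For every $t>\ell\tau$ we obtain

$$
\ell\log(1+m_t^0/\lambda)\le\log\det\Big(I+\omega_*^2\int_0^\ell\psi\psi^\top\Big)+\ell\chi(\lambda\omega_*^2)+o(1). \tag{25}
$$

Let $a_j\in\mathbb R^r$, $j\ge0$, be the coefficients of $\psi$ in the orthonormal cosine basis of $[0,\ell]$, with frequencies $\nu_j=\pi j/\ell$. Then $\int_0^\ell\psi\psi^\top=\sum_ja_ja_j^\top$. By (10),

$$
\|a_0\|^2\le2\ell L,\qquad\sum_j\nu_j^2\|a_j\|^2=(1+o_\ell(1))\,\ell.
$$

Maximizing over $x\ge0$ shows that

$$
\log(1+\omega_*^2x)-\nu^2x\le\chi(\nu^2/\omega_*^2)\,\mathbf 1\{\nu<\omega_*\}.
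$$

The right side decreases in $\nu$. Its sum over $\nu=\nu_j$, $j\ge1$, is therefore at most

$$
\frac\ell\pi\int_0^{\omega_*}\chi(\nu^2/\omega_*^2)\,d\nu=\frac{4\omega_*\ell}{3\pi}=2\ell.
$$

By Fact 2, the log-determinant in (25) is at most $\sum_j\log(1+\omega_*^2\|a_j\|^2)\le(3+o_\ell(1))\ell$. Substituting into (25) gives

$$
\log(\lambda+m_t^0)\le2-2\log\omega_*+o_\ell(1)+o(1)=\log R_*+o_\ell(1)+o(1)
$$

for all $t>\ell\tau$. Keep only the terms $\ell\tau<t\le\ell^2\tau$ in (23), and apply this bound together with (24). Since $\alpha\tau/d\to1$, the lemma follows. $\square$
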